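# The volume product under width constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the volume product $\mathcal P$ of planar convex bodies whose width is prescribed in every direction. Among bodies of constant width, the Reuleaux triangle is the only minimizer. This follows from an inequality between the areas of the body and of its polar, with equality exactly for the disk and the regular Reuleaux polygons. For arbitrary prescribed widths the volume product is shown to be strictly log-concave, and every planar convex body satisfies $\frac34\mathcal P(K-K)\le \mathcal P(K)\le \mathcal P(K-K)$. Both constants are optimal. The upper bound fails in every higher dimension.

## 1 Introduction

Shape optimization problems for convex sets become delicate when the objective combines quantities that favor different shapes. A classical example is the volume product of a convex body $K\subset\mathbb R^2$,
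$$\mathcal P(K)=\min_{z\in\operatorname{int}K}|K|\,|(K-z)^\circ|,\qquad K^\circ=\{y: x\cdot y\le 1\ \ \forall x\in K\}.$$
It lies between $27/4$, the value for triangles, and $\pi^2$, the value for ellipses. For centrally symmetric bodies it is at least $8$. The lower bounds are due to Mahler [14], and the upper bound is the Blaschke–Santaló inequality. See [8] for a survey.

The support function of $K$ is $h_K(u)=\max_{x\in K}x\cdot u$, and the width of $K$ in the unit direction $u$ is $h_K(u)+h_K(-u)$. Two bodies have the same widths exactly when they have the same *central symmetral* $\widehat K=\frac12(K-K)$. Bogosel [1] describes a body and its polar with a single set of parameters, in which width constraints are linear. He uses this framework to recover numerically both Mahler's minimizers and the Blaschke–Lebesgue theorem, which states that the Reuleaux triangle has the least area at given constant width. The framework suggests combining these two problems.

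**Problem 1.** Minimize $\mathcal P(K)$ among planar bodies of constant width.

**Problem 2.** Find how large and how small $\mathcal P(K)$ can be when $\widehat K$ is prescribed.

We are not aware of earlier work on either problem. In both, the two factors compete. The Reuleaux triangle minimizes the area, but it maximizes the area of the polar taken about the optimal point $z$ (Remark 3.5). Passing from $K$ to $\widehat K$ increases the area, by the Brunn–Minkowski inequality, and decreases the area of the polar [7]. The classical bounds above only place $\mathcal P(K)/\mathcal P(\widehat K)$ between $27/(4\pi^2)$ and $\pi^2/8$.

Several related results are known. At constant width, the Reuleaux triangle is extremal for the Cheeger constant [10], and for the torsional rigidity and the first Dirichlet eigenvalue [2]. Area minimization at given constant width and inradius is treated in [11]. Ohmann [16] and Chakerian [5] extended the Blaschke–Lebesgue theorem to arbitrary prescribed widths. Eggleston [6] proved that $|K|\,|\widehat K^\circ|\ge6$. The minimum of $\mathcal P$ under rotational symmetry is found in [3], and second variations of the support function are used to study local minimizers in [9]. Shadow systems show that Steiner symmetrization does not decrease $\mathcal P$ [15], but these deformations generally change the widths.

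The results of this article are the following.

- The Reuleaux triangle is the only solution of Problem 1 (Theorem 3.3).
- Each regular Reuleaux polygon has the least polar area among bodies with the same constant width and the same area (Theorem 3.2).
- The volume product is strictly log-concave along Minkowski combinations of bodies with the same widths. In particular $\mathcal P(K)\le\mathcal P(\widehat K)$, with equality only for centrally symmetric bodies (Theorem 4.2).
- We have $\mathcal P(K)\ge\frac34\mathcal P(\widehat K)$, with equality only for triangles (Theorem 4.4).

Section 2 collects the classical facts that are needed. Sections 3 and 4 treat Problems 1 and 2. Section 5 shows that, in contrast with the area, $\mathcal P$ need not be minimized by a generalized Reuleaux triangle when the width is not constant. It also shows that central symmetrization can decrease $\mathcal P$ in dimension three and higher.

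## 2 Support function and the polar body

Write $p(\theta)=h_K(\cos\theta,\sin\theta)$. If the origin is interior to $K$, then $1/p$ is the radial function of $K^\circ$, and
$$|K|=\frac12\int_0^{2\pi}(p^2-p'^2)\,d\theta,\qquad |K^\circ|=\frac12\int_0^{2\pi}p^{-2}\,d\theta. \tag{1}$$
We call a function $g$ *odd* if $g(\theta+\pi)=-g(\theta)$, and *linear* if it is a combination of $\cos\theta$ and $\sin\theta$. The support functions of two bodies with the same widths differ by an odd function. Those of two translates differ by a linear function.

We denote the mixed area by $A(K,L)$. It is monotone in each argument, and $2|\widehat K|=|K|+A(K,-K)$. The following function appears throughout:
$$W(v)=\frac12\Big(\frac1{(1+v)^2}+\frac1{(1-v)^2}\Big)-1=\sum_{j\ge1}(2j+1)v^{2j},\qquad |v|<1 .$$

**Lemma 2.1.** *The following facts hold for planar convex bodies.*

1. *The minimum defining $\mathcal P(K)$ is attained at a single point, the Santaló point. It is the origin if and only if $K^\circ$ has its centroid at the origin. The functional $\mathcal P$ is continuous, affine invariant and at most $\pi^2$.* (See [8], [19].)
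2. *If the centroid of $L$ is the origin, then $-L\subset2L$.* (See [19].)
3. *If the uniform probability on $L$ has mean zero and identity covariance matrix, then $|y|\le\sqrt8$ on $L$ and $|L|\ge6\sqrt3$.* (The first bound is [12, Theorem 4.1]. The second says that triangles maximize the isotropic constant in the plane [4], [18].)
4. *We have $|K|\ge\frac23|\widehat K|$, with equality only for triangles.* (See [17].)
5. *There is an affine regular hexagon $H$, centered at the origin and with vertices on $\partial\widehat K$, such that $|K|\ge2|\widehat K|-\frac43|H|$. Equivalently, $A(K,-K)\le\frac43|H|$.* (See [5], [16]. The statement passes from smooth strictly convex bodies to all bodies by approximation.)

The lower bound in point 5 is the area of a *generalized Reuleaux triangle*. This is a set $\bigcap_{i=1}^3(x_i+D)$, where $D=K-K$ and $x_i-x_j\in\partial D$ for $i\ne j$. When $D$ is a disk, point 5 is the Blaschke–Lebesgue inequality.

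## 3 Shapes of constant width

In this section $K$ has constant width $2$ and $p=1+v$, so that $v$ is odd. The measure $p+p''$ and its translate by $\pi$ are non-negative and have sum $2$. Hence $v'$ is Lipschitz and $|v''+v|\le1$. Formulas (1) become
$$1-\frac{|K|}\pi=\frac1{2\pi}\int_0^{2\pi}(v'^2-v^2)\,d\theta,\qquad \frac{|K^\circ|}\pi-1=\frac1{2\pi}\int_0^{2\pi}W(v)\,d\theta. \tag{2}$$

### 3.1 A curve through the regular Reuleaux polygons

For $0\le\alpha\le\pi/4$ and $0\le\tau\le1$, set $v_\alpha(\tau)=\dfrac{\cos\alpha\tau}{\cos\alpha}-1$ and
$$X(\alpha)=\int_0^1v_\alpha\,d\tau=\frac{\tan\alpha}\alpha-1,\qquad Y(\alpha)=\int_0^1W(v_\alpha)\,d\tau .$$
The function $x(t)=\cos t/\cos\alpha-1$ satisfies $x''+x=-1$ and $x'(0)=x(\alpha)=0$. Therefore
$$\int_0^\alpha(x'^2-x^2)\,dt=\alpha X(\alpha),\qquad\int_0^\alpha W(x)\,dt=\alpha Y(\alpha). \tag{3}$$

For odd $n\ge3$, let $R_n$ be the regular Reuleaux $n$-gon of width $2$ centered at the origin. Its function $v$ consists of $4n$ reflected copies of $x$, with $\alpha=\pi/(2n)$. For this body the two quantities in (2) are thus $X(\alpha)$ and $Y(\alpha)$.

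Since $X$ is strictly increasing, we can define a function $\Phi$ by $\Phi(X(\alpha))=Y(\alpha)$.

**Lemma 3.1.** *The function $\Phi$ is strictly convex and $\Phi(0)=0$. For $0<\alpha\le\pi/4$ we have $0<\Phi'(X(\alpha))\le W'(1/\cos\alpha-1)$.*

*Proof:* Let $\omega_k=(k+\frac12)\pi$ for $k\ge0$. The product formula for the cosine gives
$$1+v_\alpha(\tau)=\prod_{k\ge0}\Big(1+\frac{(1-\tau^2)\alpha^2}{\omega_k^2-\alpha^2}\Big).$$
Thus $v_\alpha(\tau)$ is a power series in $\alpha^2$ with non-negative coefficients and first term $\frac12(1-\tau^2)\alpha^2$. In the formula
$$\Phi'(X(\alpha))=\frac{\alpha^3}{X'(\alpha)}\int_0^1\frac{W'(v_\alpha)}{v_\alpha}\cdot\frac{v_\alpha}{\alpha^2}\cdot\frac{\partial_\alpha v_\alpha}{\alpha}\,d\tau,$$
the three factors under the integral are therefore positive for $\tau<1$ and non-decreasing in $\alpha$.

For strict convexity, it remains to show that $\alpha^3/X'(\alpha)$ is strictly increasing. The partial fraction expansion of the tangent gives $X=\sum_{j\ge1}t_j\alpha^{2j}$ with $t_j=2\sum_k\omega_k^{-2j-2}$. Hence $t_{j+1}\alpha^2\le t_j/4$ for $\alpha\le\pi/4$, and
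$$\alpha X''-3X'=4\sum_{j\ge1}j(j-2)t_j\alpha^{2j-1}\le4t_1\alpha\sum_{j\ge1}j(j-2)4^{1-j}=-\frac{64}{27}t_1\alpha<0 .$$

The upper bound for $\Phi'$ follows from $X'=\int_0^1\partial_\alpha v_\alpha\,d\tau$ and $v_\alpha\le1/\cos\alpha-1$. $\square$

### 3.2 Area of the polar body

By the Blaschke–Lebesgue and isoperimetric inequalities, $1-|K|/\pi$ belongs to $[0,X(\pi/6)]$.

**Theorem 3.2.** *Let $K$ have constant width $2$ and contain the origin in its interior. Then*
$$\frac{|K^\circ|}{\pi}\ge1+\Phi\Big(1-\frac{|K|}\pi\Big).$$
*Equality holds if and only if $K$ is a disk or a regular Reuleaux polygon, centered at the origin.*

*Proof:* We may place the origin at the Santaló point, since any other choice strictly increases $|K^\circ|$. Points 1 and 2 of Lemma 2.1 then give $1+v\le2(1-v)$, so $|v|\le1/3$.

Write $1-|K|/\pi=X(\alpha_0)$. If $\alpha_0=0$, then $K$ is a disk and the statement is clear. Suppose $\alpha_0>0$. By Lemma 3.1, the tangent to $\Phi$ at $X(\alpha_0)$ provides constants $c,\lambda>0$ such that
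$$Y(\alpha)-cX(\alpha)+\lambda\ge0\quad\text{on }[0,\pi/4],\qquad\text{with equality exactly at }\alpha_0. \tag{4}$$
Set $U(y)=W(y)+cy^2+\lambda$. In view of (2), the inequality to be proved is
$$\int_0^{2\pi}\big(U(v)-cv'^2\big)\,d\theta\ge0. \tag{5}$$
The integrand is positive where $v'=0$. It is therefore enough to consider a connected component $J$ of the subset $\{v'\ne0\}$ of the circle.

The function $v$ maps $J$ monotonically onto an interval $(y_0-d,y_0+d)$ with $0<d\le1/3$, and $v'$ vanishes at both ends of $J$. For $|x|<d$, let $P(x)$ be the value of $v'^2$ at the point of $J$ where $v=y_0+x$. We have
$$|(v'^2+v^2)'|=2|v'|\,|v''+v|\le2|v'|.$$
Integrating from each end of $J$ gives, for $0\le x<d$,
$$P(\pm x)+(y_0\pm x)^2\le(y_0\pm d)^2+2(d-x).$$
The average of these two inequalities is
$$\tfrac12\big(P(x)+P(-x)\big)\le P_0(x):=(1+d)^2-(1+x)^2. \tag{6}$$

Consider $f(y,P)=U(y)P^{-1/2}-cP^{1/2}$ on $(-1,1)\times(0,\infty)$. It is even in $y$ and strictly decreasing in $P$. It is also convex. Indeed, $U$ is a series in $y^2$ with non-negative coefficients, and each term $y^{2j}P^{-1/2}$ has the form $a^2/b$ with $a=|y|^j$ convex and $b=P^{1/2}$ concave. The convexity is strict, because $-cP^{1/2}$ is strictly convex in $P$ and $f$ is strictly convex in $y$ for fixed $P$.

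Taking $v$ as the variable of integration and using (6), we obtain
$$\int_J\big(U(v)-cv'^2\big)d\theta=\int_0^d\big[f(x+y_0,P(x))+f(x-y_0,P(-x))\big]dx\ge2\int_0^df(x,P_0(x))\,dx .$$
Define $\alpha\in(0,\pi/4)$ by $1/\cos\alpha=1+d$, and substitute $x=\cos t/\cos\alpha-1$. Then $P_0(x)=x'(t)^2$. By (3), the last expression equals $2\alpha\,(Y(\alpha)-cX(\alpha)+\lambda)$, which is non-negative by (4). This proves (5).

Suppose that equality holds. Then $\{v'=0\}$ has measure zero, and on each component we have $y_0=0$, $P(x)=P(-x)=P_0(x)$ and $\alpha=\alpha_0$. The components therefore have length $2\alpha_0$ and are adjacent to one another. It follows that $p+p''$ equals $0$ and $2$ alternately, on intervals of length $2\alpha_0$. Since $v$ is odd, $\pi=2n\alpha_0$ with $n$ odd, and $K$ is a rotation of $R_n$. The converse was observed after (3). $\square$

We can now solve Problem 1.

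**Theorem 3.3.** *Every planar body of constant width satisfies*
$$\mathcal P(K)\ge\frac{9\sqrt3}{8}\,(\pi-\sqrt3)\,\big(2+\sqrt2\arctan\sqrt2\big)=9.2038\ldots,$$
*with equality if and only if $K$ is a Reuleaux triangle.*

*Proof:* Scale $K$ to width $2$. Theorem 3.2 gives $\mathcal P(K)\ge\pi^2(1-X)(1+\Phi(X))$ with $X=1-|K|/\pi$. We claim that this expression is strictly decreasing in $X$ on $[0,X(\pi/6)]$.

Let $X=X(\alpha)$ and $d=1/\cos\alpha-1$, so that $d<0.155$. Since $v_\alpha$ is concave, $X\ge d/2$. Moreover, $W'(d)=(6d+2d^3)/(1-d^2)^3\le6.6\,d$. Lemma 3.1 now gives
$$(1-X)\,\Phi'(X)\le6.6\,d\,(1-d/2)<1\le1+\Phi(X),$$
which proves the claim. Hence $\mathcal P(K)\ge\mathcal P(R_3)$. Equality requires $|K|=|R_3|$ and equality in Theorem 3.2, so $K$ must be a Reuleaux triangle.

At width $1$ the Reuleaux triangle has area $(\pi-\sqrt3)/2$. By (1), its polar has area
$$3\int_0^{\pi/6}\Big(\frac3{\cos^2t}+\frac{3}{(\sqrt3-\cos t)^2}\Big)dt=\frac{9\sqrt3}2+\frac{9\sqrt6}4\arctan\sqrt2 .\qquad\square$$

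**Remark 3.4.** Let $c_n=\Phi'(X(\pi/(2n)))$. By Theorem 3.2 and (4), $R_n$ is the only minimizer of $c_n|K|+|K^\circ|$ among bodies of constant width $2$, up to rotations. This gives infinitely many test problems with known solutions for numerical methods such as [1].

**Remark 3.5.** The Reuleaux triangle maximizes the second factor of $\mathcal P$. Indeed, the odd function $v(\theta)+v(\theta+2\pi/3)+v(\theta+4\pi/3)$ vanishes somewhere, say at $0$. After a translation, $v$ then vanishes at all multiples of $\pi/3$. This is the classical circumscribed regular hexagon. The maximum principle for $|v''+v|\le1$ on each of the six intervals bounds $|v|$ by the corresponding function of the Reuleaux triangle. By (2), $|K^\circ|\le|R_3^\circ|$ for this choice of origin.

## 4 General width constraints

### 4.1 Concavity of the volume product

We need a weighted Wirtinger inequality. It is in the spirit of the stability criteria of Lyapunov and Krein for Hill's equation [13].

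**Lemma 4.1.** *Let $m$ be continuous and $\pi$-periodic, with $0<m\le18$ and $\int_0^\pi m<\frac{33}5\sqrt3$. Let $g\ne0$ be an odd $H^1$ function such that $\int_0^\pi mg\ell=0$ for every linear $\ell$. Then*
$$\int_0^\pi(g'^2-g^2)\,d\theta>\int_0^\pi mg^2\,d\theta .$$

*Proof:* By compactness, the quotient of the two sides has a minimum $\mu$ over these functions, attained at some $g$. On odd functions the left side is non-negative and vanishes only for linear functions, so $\mu>0$. The optimality condition reads $-g''-g=\mu mg+m\ell$ with $\ell$ linear. Multiplying by $\ell$ and integrating gives $\ell=0$.

Thus $g$ is of class $C^2$ and has simple zeros. Their number modulo $\pi$ is odd. If there were only one zero $\theta_0$, then $g(\theta)\sin(\theta-\theta_0)$ would have constant sign, contradicting the orthogonality condition. Hence there are at least three.

Suppose that $\mu\le1$, and set $q=\mu m\in(0,18]$. On an interval $J$ between consecutive zeros, $z=-g'/g$ increases from $-\infty$ to $+\infty$ and satisfies $z'=1+q+z^2$. Therefore
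$$\int_J(4+q)\,d\theta=\int_{-\infty}^{\infty}\frac{4+q}{1+q+z^2}\,dz .$$
The fraction is non-decreasing in $q$ when $z^2\ge3$ and non-increasing in $q$ when $z^2\le3$. Consequently
$$\int_J(4+q)\,d\theta\ge\int_{|z|\ge\sqrt3}\frac{4\,dz}{1+z^2}+\int_{|z|\le\sqrt3}\frac{22\,dz}{19+z^2}\ge\frac{4\pi}3+2\sqrt3\cdot\frac{22}{20}.$$
The last step is Jensen's inequality, the mean of $z^2$ on $[-\sqrt3,\sqrt3]$ being $1$. Summing over three such intervals gives $\int_0^\pi m\ge\int_0^\pi q\ge\frac{33}5\sqrt3$, a contradiction. $\square$

**Theorem 4.2.** *Let $K_0,K_1$ be planar convex bodies with the same widths, which are not translates of each other. Then $t\mapsto\log\mathcal P((1-t)K_0+tK_1)$ is strictly concave on $[0,1]$. In particular, every planar convex body satisfies*
$$\mathcal P(K)\le\mathcal P(\widehat K),$$
*with equality if and only if $K$ is centrally symmetric.*

*Proof:* Set $K_t=(1-t)K_0+tK_1$ and $F(t)=\log\mathcal P(K_t)$. Fix $t_0\in(0,1)$, and let $p$ be the support function of $K=K_{t_0}$. We apply the same affine map to all the bodies, so that the Santaló point of $K$ is the origin and $K^\circ$ has identity covariance matrix. Define
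$$m(\theta)=\frac{3|K|}{2|K^\circ|}\big(p(\theta)^{-4}+p(\theta+\pi)^{-4}\big).$$
Points 1 and 3 of Lemma 2.1 give $p^{-4}\le64$, $|K^\circ|\ge6\sqrt3$ and $|K|\le\pi^2/(6\sqrt3)$. Also $\int_0^{2\pi}p^{-4}=4\int_{K^\circ}|y|^2dy=8|K^\circ|$. Since $\pi^2<9.9$, we obtain
$$m\le\frac{16\pi^2}9<18,\qquad\int_0^\pi m=12|K|\le\frac{2\pi^2}{\sqrt3}<\frac{33}5\sqrt3 .$$

The support function of $K_t$ is $p+(t-t_0)g$, where $g$ is Lipschitz, odd and not linear. Translating $K_t$ by $(t-t_0)z$, with $z\in\mathbb R^2$, adds an arbitrary linear function to $g$ and does not change $F$. We may therefore assume that $g$ satisfies the orthogonality condition of Lemma 4.1.

Near $t_0$, the function $G(t)=\log|K_t|+\log|K_t^\circ|$ is smooth and satisfies $G\ge F$, with equality at $t_0$. From (1) and the inequality $(\log a)''\le a''/a$ we get
$$G''(t_0)\le\frac1{|K|}\int_0^{2\pi}(g^2-g'^2)+\frac3{|K^\circ|}\int_0^{2\pi}\frac{g^2}{p^4}=\frac2{|K|}\int_0^\pi\big(g^2-g'^2+mg^2\big)<0 .$$
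So for every affine function $a$, the continuous function $F-a$ has no local minimum in $(0,1)$. This implies that $F$ is strictly concave. The last statement follows by taking $K_0=K$, $K_1=-K$ and $t=1/2$. $\square$

**Remark 4.3.** The parameters $(p_j)_{j=0}^{N-1}$ of [1] define a circumscribed polygon whose polar is the gauge polygon of [1]. Its support function is linear in the parameters, and its side lengths are proportional to the discrete curvature radii $\varrho_j$. Theorem 4.2 therefore applies under the constraints $p_j+p_{j+N/2}=w_j$. A minimizer of $\mathcal P$ among these polygons has $\varrho_j\varrho_{j+N/2}=0$ for all but at most two antipodal pairs. Otherwise, length could be transferred within three pairs, in either direction, while keeping the polygon closed.

### 4.2 The lower bound

The next result is a Rogers–Shephard inequality for the volume product. Its first step uses the circumscribed hexagon argument of Chakerian [5].

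**Theorem 4.4.** *Every planar convex body satisfies*
$$\mathcal P(K)\ge\tfrac34\,\mathcal P(\widehat K),$$
*with equality if and only if $K$ is a triangle.*

*Proof:* For a triangle the two volume products are $27/4$ and $9$. Suppose that $K$ is not a triangle, and place the origin at its Santaló point. Write $B=\widehat K$, $h=h_K$ and $A=A(K,-K)$. Define $\eta$ by $4|B|=(3+\eta)A$. Then
$$\frac{|K|}{|B|}=\frac{2(1+\eta)}{3+\eta},$$
and $\eta>0$ by point 4 of Lemma 2.1. We must prove that
$$\frac{|K^\circ|}{|B^\circ|}-1>\frac{1-5\eta}{8(1+\eta)}. \tag{7}$$
The left side is non-negative, by (1) and the convexity of $r\mapsto r^{-2}$. We may therefore assume that $\eta\le1/5$.

After a linear map, the hexagon of Lemma 2.1, point 5, is
$$H=\{x:|x\cdot y_i|\le1,\ i=1,2,3\},\qquad y_1=(1,0),\quad y_2=(0,1),\quad y_3=(-1,-1).$$
Then $|H|=|H^\circ|=3$, so $A\le4$ and $|B^\circ|\le3$. Put $a_i=h(y_i)$ and $b_i=h(-y_i)$, and define $s$ and $V$ by
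$$a_1+a_2+a_3=s-V,\qquad b_1+b_2+b_3=s+V .$$
Replacing $K$ by $-K$ if necessary, we assume that $V\ge0$. Note that $s=\sum_ih_B(y_i)\ge3$.

**Step 1: bounds for $s$ and $V$.** The sides of $H$ are chords of $B$, and they cut off six regions with disjoint interiors. The region beyond the side with normal $\pm y_i$ contains a triangle of area $\frac12(h_B(y_i)-1)$. Hence
$$s\le|B|=\tfrac14(3+\eta)A\le3+\eta. \tag{8}$$

The body $K$ lies in the possibly degenerate hexagon $Q=\{x:-b_i\le x\cdot y_i\le a_i,\ i=1,2,3\}$ and touches all six lines bounding it. For $\{i,j,k\}=\{1,2,3\}$, the sides of $Q$ with normals $y_i$ and $-y_i$ have lengths $|y_i|(b_j+b_k-a_i)$ and $|y_i|(a_j+a_k-b_i)$. Therefore
$$\begin{aligned}A\le A(Q,-Q)&=\frac12\sum_i\big[b_i(b_j+b_k-a_i)+a_i(a_j+a_k-b_i)\big]\\&=s^2+V^2-\frac12\sum_i(a_i+b_i)^2\le\frac{s^2}3+V^2 .\end{aligned}$$
Together with (8), this gives $V^2\ge4s/(3+\eta)-s^2/3$. The right side decreases for $s\in[3,3+\eta]$. Since $\eta\le1/5$, we conclude that
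$$V^2\ge1-2\eta-\eta^2/3\ge(1-\eta-\eta^2)^2. \tag{9}$$

**Step 2: area of the polar.** For $r>0$ let $\omega(r)=W(\max(1-r,0))$. This function is convex and non-increasing. If $r_1,r_2>0$ and $r_1+r_2\ge2$, then
$$\frac12\big(r_1^{-2}+r_2^{-2}\big)-\Big(\frac{r_1+r_2}2\Big)^{-2}\ge\omega(r_1)+\omega(r_2). \tag{10}$$
Indeed, the right side vanishes if $r_1,r_2\ge1$. If $r_1<1$, equality holds at $r_2=2-r_1$, and for larger $r_2$ the left side increases while the right side is constant. The case $r_2<1$ is symmetric.

The boundary of $H^\circ$ consists of the six segments $y_{ij}(t)=(1-t)y_i-ty_j$, where $i\ne j$ and $0\le t\le1$. Since $|\det(y_i,y_j)|=1$, we have
$$|K^\circ|=\frac12\sum_{i\ne j}\int_0^1h(y_{ij}(t))^{-2}\,dt,$$
and the same formula holds for $B$. On $\partial H^\circ$ we have $h(y)+h(-y)=2h_B(y)\ge2$. We use in turn (10), the convexity of $h$, and Jensen's inequality for the six terms together with (8):
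$$\begin{aligned}|K^\circ|-|B^\circ|&\ge\sum_{i\ne j}\int_0^1\omega\big(h(y_{ij}(t))\big)\,dt\ge\sum_{i\ne j}\int_0^1\omega\big((1-t)a_i+tb_j\big)\,dt\\&\ge6\int_0^1\omega\Big(\frac{3+\eta-V+2Vt}3\Big)dt .\end{aligned}$$
Here $\eta<V<3+\eta$, by (9) and because $V<s$. Using $\int_0^aW=a^3/(1-a^2)$ and $|B^\circ|\le3$, we obtain
$$\frac{|K^\circ|}{|B^\circ|}-1\ge\frac{(V-\eta)^3}{V\big(9-(V-\eta)^2\big)}. \tag{11}$$

**Step 3: conclusion.** The right side of (11) increases with $V$. By (9) we may replace $V$ by $V_0=1-\eta-\eta^2$. Set $x=V_0-\eta=1-2\eta-\eta^2$. Then
$$V_0\le\frac1{1+\eta},\qquad9-x^2\le8+2(1-x)\le8(1+\eta),$$
$$x^3=(1-3\eta)^2+\eta^3(4-9\eta-6\eta^2-\eta^3)\ge(1-3\eta)^2 .$$
The right side of (11) is therefore at least
$$\frac{(1-3\eta)^2}8=\frac{1-5\eta+3\eta^2+9\eta^3}{8(1+\eta)} .$$
Since $\eta>0$, this proves (7). $\square$

## 5 Two counterexamples

### 5.1 Minimizers for non-constant widths

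When $\widehat K$ is prescribed, a minimizer of $\mathcal P$ exists by Blaschke's selection theorem. Theorem 3.3 and the theorem of Ohmann and Chakerian suggest that it should be a generalized Reuleaux triangle. This is not always the case.

**Proposition 5.1.** *There is a centrally symmetric decagon $D$ such that no minimizer of $\mathcal P$ among the bodies with $K-K=D$ is a generalized Reuleaux triangle.*

*Proof:* Translate and scale the pentagon $[0,2]^2\cap\{x_1+x_2\le3\}$ so that its Santaló point is the origin and the square becomes $[-1,b]^2$. Call the result $K_0$, with support function $h_0$. Its polar is the union of a triangle in the positive quadrant and the quadrilateral with vertices $(-1,0)$, $(0,-1)$, $(1/b,0)$, $(0,1/b)$. The centroid of this quadrilateral is $\frac13(1/b-1)(1,1)$ and that of $K_0^\circ$ is the origin, so $b>1$.

Let $g_1(u)=\max(0,\min(u_1,-2u_2))$ and $g_2(u)=g_1(u_2,u_1)$. For small $\varepsilon>0$, subtracting $\varepsilon g_1(u)$ from $h_0$ cuts the corner $(b,-1)$ by a side with normal $(2,-1)$. Subtracting $\varepsilon g_1(-u)$ cuts the opposite corner by a side with normal $(-2,1)$. The four bodies with support functions
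$$h_0(u)-\varepsilon g_1(\pm u)-\varepsilon g_2(\pm u) \tag{12}$$
have the same difference body $D$, which is a decagon.

A body with $K-K=D$ is a polygon in which the total length of each pair of opposite sides is prescribed. Up to translation, it is determined by the way the three oblique lengths are divided between opposite sides. The eight extreme divisions give the bodies (12) and their reflections in the origin. All other divisions give Minkowski combinations of these eight bodies. By Theorem 4.2, every minimizer is one of the eight.

The bodies (12) have area $|K_0|+O(\varepsilon^2)$. Their Santaló points are $O(\varepsilon)$, so keeping the origin fixed changes their polar areas only by $O(\varepsilon^2)$. By (1), the first order effects of the two cuts add up. A cut with normal $u\in\{\pm(2,-1),\pm(-1,2)\}$ adds to $K_0^\circ$ a triangle of area
$$\frac1{2b}\cdot\frac{2\varepsilon}{h_0(u)-2\varepsilon}.$$
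Here $h_0(u)=2b+1$ for the sign $+$, and $h_0(u)=b+2$ for the sign $-$. Since $b>1$, the minimizers for small $\varepsilon$ are the translates of $\pm K_\varepsilon$, where $K_\varepsilon$ has both signs $+$ in (12).

Suppose that $K_\varepsilon$ is a finite intersection of sets $x_i+D$ with $x_i\in K_\varepsilon$. A side of $K_\varepsilon$ with normal $u$ lies on a side of some $x_i+D$, and then $x_i$ belongs to the face of $K_\varepsilon$ with normal $-u$. For $u=(1,1)$, $(2,-1)$, $(-1,2)$, these faces are the points $(-1,-1)$, $(-1,b-\varepsilon)$, $(b-\varepsilon,-1)$. For $u=(-1,0)$, $(0,-1)$, they are the right and top sides. These five faces are pairwise disjoint, so three points $x_i$ are not enough. $\square$

### 5.2 Higher dimensions

The definitions of $\mathcal P$ and $\widehat K$ are the same in $\mathbb R^n$.

**Proposition 5.2.** *For every $n\ge3$ there is a convex body $K\subset\mathbb R^n$ with $\mathcal P(K)>\mathcal P(\widehat K)$.*

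*Proof:* Let $K=[-1,1]^n\cap\{\sum_ix_i\le n(1-\delta)\}$ with $\delta>0$ small. Its support function is $\|u\|_1-n\delta\max(0,\min_iu_i)$. It follows that $\widehat K=[-1,1]^n\cap\{|\sum_ix_i|\le n(1-\delta/2)\}$. Both bodies have volume $2^n+O(\delta^3)$.

By symmetry, the Santaló point of $K$ has the form $z=t(1,\dots,1)$, and $t\to0$ as $\delta\to0$. The polar about such a point is a cross-polytope with a pyramid added on one facet, so
$$n!\,|(K-z)^\circ|=\frac{2^n}{(1-t^2)^n}+\frac{\delta}{(1-t)^n(1-t-\delta)} .$$
Up to terms of third order, this equals $2^n+\delta+\delta^2+(n+1)t\delta+n2^nt^2$. Its minimum in $t$ is
$$2^n+\delta+\Big(1-\frac{(n+1)^2}{n\,2^{n+2}}\Big)\delta^2+O(\delta^3),$$
where the coefficient of $\delta^2$ is at least $5/6$. On the other hand,
$$n!\,|\widehat K^\circ|=2^n+\frac{\delta}{1-\delta/2}=2^n+\delta+\tfrac12\delta^2+O(\delta^3).$$
The conclusion follows for small $\delta$. $\square$

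## 6 Conclusions

The widths of a planar convex body determine its volume product up to the optimal factor $3/4$, and the centrally symmetric body with these widths is the only maximizer. At constant width the minimizer is the Reuleaux triangle, and every regular Reuleaux polygon minimizes the polar area at its own area.

Two questions are not settled here.

- At constant width, the least polar area is not determined for areas strictly between those of two consecutive regular Reuleaux polygons. Theorem 3.2 gives only a lower bound there.
- For a general difference body $D$, Theorem 4.2 shows that minimizers are extreme points of the admissible class, but it does not identify them. In view of Proposition 5.1, one may ask whether they are always intersections of at most five translates of $D$.
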